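# Monotone Spike Responses: A Short Proof That Integrate-and-Fire Dynamics Is a Subgradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking neural networks (SNNs) imitate real-valued networks with binary signals, and optimization theory can explain how they do so. Oh & Lee (2024) proved that discrete integrate-and-fire neurons (i) run a subgradient method and (ii) approach a clipped ReLU with an explicit error bound. We give a short, self-contained proof of both claims. The equivalence takes two identities, and the error bound takes one expanded square. The main observation is that the neuron's spike and its target activation are two values of the same monotone step function. The resulting bound has smaller constants than the original and needs no boundedness assumption on the trajectory.

## 1. Introduction

Converting an artificial neural network (ANN) into an SNN relies on a firing rate being close to a real-valued activation. Oh & Lee (2024) explain this closeness by showing that a spiking neuron is an optimizer. Their main theorem (Theorem 4.1) identifies the integrate-and-fire (IF) neuron with a subgradient method for

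$$\ell(y;x)=\mathrm{ReLU}(x-y)+\tfrac12y^2 .$$

Their Theorem 4.2 treats the leaky (LIF) neuron. Their Theorem 4.3 bounds the error caused by knowing $x$ only approximately.

The original proofs are long for a scalar recursion. They eliminate the membrane potential through several recurrences and locate the minimizer by cases. The error bound then combines strong convexity, piecewise smoothness, a tuned auxiliary step, and a comparison of two minimizers.

We replace this machinery with one observation. Let $S$ be the step function with its jump filled in. A neuron with input estimate $z$ and output estimate $y$ emits a spike $s\in S(z-y)$. The clipped ReLU $c$ of the true input $x$ satisfies $c\in S(x-c)$. The second relation already says that $c$ is the minimizer. Since $S$ is monotone, the two relations together give

$$(s-c)(y-c)\le (s-c)(z-x),$$

which controls the only cross term in the squared error.

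With this observation, we (i) prove the IF and LIF equivalences for arbitrary currents and initial potentials, and (ii) strengthen the error bound and its corollary. Theorems 4.1–4.3 and Corollary 4.4 below carry the numbers of the results they reprove. We also treat the sign gradient descent (signGD) equivalence, whose printed coefficient condition needs a correction. Our proofs use only elementary facts about convex functions of one variable.

## 2. Related Works

**ANN-to-SNN Conversion.** Summing the membrane equation gives a balance between received charge, emitted spikes, and remaining potential. This identity is standard (Rueckauer et al., 2017; Meng et al., 2022), and we use it as well. Xiao et al. (2021) and Meng et al. (2022) derive clipped-ReLU limits from it under additional assumptions. Our subject is the exact trajectory and its finite-time error.

**Theoretical understandings of SNN.** The optimizer forms and changes of variables below are due to Oh & Lee (2024). The closest later work is Oh & Lee (2026). It unrolls LIF networks into a damped fixed-point iteration, and obtains tracking bounds from a coordinatewise analysis and a contraction lemma. It also states that IF networks converge when their input stabilizes. That work covers recurrent networks, which we do not consider. Its main text does not state the averaged IF error bound proved here.

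**Herding and subgradient methods.** For a constant normalized input in $[0,1]$, the IF neuron is one-dimensional herding (Welling, 2009; Chen & Welling, 2016). Bach et al. (2012) identify herding with a conditional gradient method and, by Fenchel duality, with a subgradient method of step size $1/(t+1)$. This anticipates the constant-input case of Theorem 4.1. Monotonicity of subgradients (Rockafellar, 1970) and telescoping squared distances with $1/t$ steps (Hazan et al., 2007) are classical. Our contribution is to combine them so that varying input, saturation, and arbitrary initialization are handled in a single calculation.

## 3. Preliminaries

A neuron has a threshold $\theta>0$, a resistance $R$, and an initial potential $u(0)\in\mathbb R$. At each time $t\ge1$ it integrates a current $I(t)\in\mathbb R$:

$$u_{pre}(t)=u(t-1)+RI(t)\qquad\text{(IF)},\tag{1}$$

$$u_{pre}(t)=\lambda u(t-1)+\frac{u_{rest}+RI(t)}{\tau}\qquad\text{(LIF)},\tag{2}$$

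where $\tau>1$ and $\lambda=(\tau-1)/\tau$. It then fires and resets by subtraction:

$$s(t)=\mathbb H\big(u_{pre}(t)-\theta\big),\qquad u(t)=u_{pre}(t)-\theta s(t).\tag{3}$$

Here $\mathbb H$ is the Heaviside function, with either fixed value $\mathbb H(0)\in\{0,1\}$.

Currents and spikes are decoded into $\tilde x(t)$ and $y(t)$, starting from $\tilde x(0)=y(0)=0$. Rate coding uses

$$\tilde x(t)=\frac1t\sum_{i=1}^tI(i),\qquad y(t)=\frac1t\sum_{i=1}^ts(i).\tag{4}$$

Exponential moving average (EMA) coding uses

$$\tilde x(t)=\lambda\tilde x(t-1)+\frac{I(t)}\tau,\qquad y(t)=\lambda y(t-1)+\frac{s(t)}\tau.\tag{5}$$

We write $\mathrm{ReLU}(a)=\max(a,0)$ and $\mathrm{ReLU1}(a)=\min(\mathrm{ReLU}(a),1)$. The filled-in step function is

$$S(a)=\begin{cases}\{0\},&a<0,\\ [0,1],&a=0,\\ \{1\},&a>0.\end{cases}$$

In particular, $\mathbb H(a)\in S(a)$.

We call a neuron *equivalent* to an iteration if (i) its transformed output is the trajectory of that iteration from the same initial value, and (ii) this trajectory and the input recover all of its spikes and potentials.

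## 4. Optimizer Form of Integrate-and-Fire Neurons

This section states the equivalences and then the error bounds. Complete proofs are in Appendix A.

### 4.1. Theoretical Analysis

We start with the main theorem, in which the step size decreases over time.

**Theorem 4.1.** *Consider the IF neuron (1), (3) with rate coding (4). Define*

$$\mathcal L(y;x)=\mathrm{ReLU}\Big(\frac R\theta x-y\Big)+\frac12y^2,\qquad \tilde f(t)=\frac t{t+1}y(t)-\frac{u(0)-\theta}{\theta(t+1)}.$$

*Then $\tilde g(y;x)=y-\mathbb H(Rx/\theta-y)$ is a subgradient of $\mathcal L$ in $y$, and the neuron is equivalent to*

$$\tilde f(t)=\tilde f(t-1)-\frac1{t+1}\,\tilde g\big(\tilde f(t-1);\tilde x(t)\big).\tag{6}$$

*The unique minimizer of $\mathcal L(\cdot;x)$ is $\mathrm{ReLU1}(Rx/\theta)$.* (Proof at A.2)

With leakage and EMA coding, the step size becomes constant.

**Theorem 4.2.** *Consider the LIF neuron (2), (3) with EMA coding (5). Define*

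$$b=\frac{u_{rest}}{\theta(\tau-1)},\qquad z(x)=\frac{Rx-\theta}{\theta(\tau-1)},\qquad \mathcal L(y;x)=\frac12y^2+by+\mathrm{ReLU}\big(z(x)-y\big),$$

$$\tilde f(t)=y(t)-\frac{\lambda^tu(0)}{\tau\theta}-\frac b\tau\sum_{i=0}^t\lambda^{t-i}.$$

*Then $\tilde g(y;x)=y+b-\mathbb H(z(x)-y)$ is a subgradient of $\mathcal L$ in $y$, and the neuron is equivalent to*

$$\tilde f(t)=\tilde f(t-1)-\frac1\tau\,\tilde g\big(\tilde f(t-1);\tilde x(t)\big).\tag{7}$$

*The unique minimizer of $\mathcal L(\cdot;x)$ is $\mathrm{ReLU1}(z(x)+b)-b$. For $u_{rest}=0$, this is $\mathrm{ReLU1}(z(x))$.* (Proof at A.3)

The objective printed in Theorem 4.2 of Oh & Lee (2024) has a stray factor $x$ inside the ReLU. The objective above is the one used in their proof and for their minimizer.

#### 4.1.1. Convergence Analysis

As in the original analysis, we normalize $R=\theta$, so that the IF objective is $\ell$. The general case follows by scaling the input by $R/\theta$. For a true input $x\in\mathbb R$ and any real sequence $\tilde x(t)$, put

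$$f^*=\mathrm{ReLU1}(x),\qquad \delta(t)=|\tilde x(t)-x|.$$

**Theorem 4.3.** *Let $\tilde f$ follow (6) from any initial value, with any choice of subgradients of $\ell$. For every $t\ge0$,*

$$|\tilde f(t)-f^*|^2\le\frac1{t+1}\left(|\tilde f(0)-f^*|^2+\sum_{i=1}^t\frac1{i+1}+\sum_{i=1}^t\min\big(2\delta(i),1\big)\right).\tag{8}$$

*In particular, with $h(i)=1-\sqrt{(i-1)/(i+1)}$ and any $M\ge0$,*

$$|\tilde f(t)-f^*|^2\le\frac{|\tilde f(0)-f^*|^2}{t+1}+\frac{M+1}{t+1}\sum_{i=1}^th(i)+\frac4{t+1}\sum_{i=1}^t\min\big(\delta(i),1\big).\tag{9}$$

(Proof at A.4)

Inequality (9) is the bound of Oh & Lee (2024), who assume $|\tilde f(t)|<M$ throughout. Their convergence corollary assumes in addition that the input error is zero, $\mathcal O(1/t)$, or $\mathcal O(1/t)$ in expectation. The next statement contains all three cases.

**Corollary 4.4.** *In the setting of Theorem 4.3, with $\tilde f(0)$ fixed:* (Proof at A.5)

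- *(Exact or Deterministic Input) If $\delta(t)\to0$, then $\tilde f(t)\to f^*$.*
- *(Stochastic Input) If $\mathbb E[\delta(t)]\to0$, then $\mathbb E|\tilde f(t)-f^*|\to0$.*

### 4.2. Interpretation

The proof describes the neuron in three steps. First, the distance from the potential to the threshold is a positive multiple of the gap between the input and output estimates. Second, averaging the spike into the output is therefore a subgradient step. Third, by monotonicity, a spike can point away from the target only when the output error is already at most the input error. The harmonic sum in (8) accounts for the finite size of each step.

## 5. SignGD-based Neuronal Dynamics

Oh & Lee (2024) also design a neuron that performs signGD on a smooth objective $\mathcal L:\mathbb R\times\mathbb R^d\to\mathbb R$. Its equivalence is independent of Section 4. We include it for completeness, using their change of variables.

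Let $\alpha_1,\alpha_2,\beta_1,\beta_2,\eta$ be positive sequences indexed by $t\ge0$. Let $J(t)\in\mathbb R^d$ have coordinates $\sum_jW_j(2I_j^{(k)}(t)-1)$, where the $I_j^{(k)}$ are binary input trains and the $W_j$ are real weights. Starting from $v(0)=0$ and $u(1)=0$, the neuron is

$$v(t)=\alpha_1(t-1)v(t-1)-\alpha_2(t)J(t),$$

$$s(t)=\mathbb H\left(\nabla_y\mathcal L\Big(\frac{\eta(t-1)}{\beta_2(t-1)}u(t);\frac{\eta(t)}{\alpha_2(t)}v(t)\Big)\right),$$

$$u(t+1)=\beta_1(t)u(t)-\beta_2(t)\big(2s(t)-1\big).$$

The decoded signals start at zero and satisfy

$$\tilde x(t)=\tilde x(t-1)-\eta(t)J(t),\qquad \tilde f(t)=\tilde f(t-1)-\eta(t)\big(2s(t)-1\big).$$

Since spikes are binary, we take $\mathrm{sgn}=2\mathbb H-1$.

**Theorem 5.1.** *Suppose that for all $t\ge1$,*

$$\frac{\eta(t)}{\eta(t-1)}=\frac{\beta_2(t)}{\beta_1(t)\beta_2(t-1)}=\frac{\alpha_2(t)}{\alpha_1(t-1)\alpha_2(t-1)}.\tag{10}$$

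*Then the neuron is equivalent to*

$$\tilde f(t)=\tilde f(t-1)-\eta(t)\,\mathrm{sgn}\big(\nabla_y\mathcal L(\tilde f(t-1);\tilde x(t))\big).$$

(Proof at A.6)

Theorem 5.3 of Oh & Lee (2024) prints $\beta_1(t)$ in the numerator of (10). The two conditions agree when $\beta_1\equiv1$, which both force if $\eta=\beta_2$. In general the printed version is false, as A.7 shows.

## 6. Comparison with Prior Proofs

The table lists what each part of the argument requires.

| Part | Oh & Lee (2024) | This paper |
|---|---|---|
| Equivalence | Solve for the spike, telescope a recurrence, substitute twice | Read the firing rule from the charge balance |
| Minimizer | Three cases, each with subcases | $c\in S(x-c)$ |
| Error bound | Strong convexity, piecewise smoothness, auxiliary step, two minimizers, trajectory bound | Monotonicity of $S$ and one expanded square |
| Convergence | Two limit lemmas and three input cases | Cesàro means |

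The equivalence rests on the same charge balance as earlier proofs, so the gain there is a shorter derivation. The larger simplification is in the error bound, whose proof evaluates no objective values. We also avoid the duality of Bach et al. (2012), and the coordinatewise analysis and contraction lemma described in the proof sketches of Oh & Lee (2026).

## 7. Conclusion

Charge balance turns the firing rule into a comparison of two estimates, and this makes the neuron a subgradient method. Monotonicity of the same comparison bounds its error. Together, these facts (i) give the IF and LIF equivalences of Oh & Lee (2024) in full, and (ii) improve their convergence bound while removing its boundedness hypothesis.

## A. Mathematical Proofs

**Lemma A.1.** *Let $x,y,z\in\mathbb R$ and $c=\mathrm{ReLU1}(x)$.*

*(i) The subgradients of $\ell(\cdot;z)$ at $y$ are the numbers $y-s$ with $s\in S(z-y)$.*

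*(ii) The unique minimizer of $\ell(\cdot;x)$ is $c$.*

*(iii) If $s\in S(z-y)$, then $(s-c)(y-c)\le|z-x|$.*

*Proof.* (i) The function is convex, with derivative $y-1$ for $y<z$ and $y$ for $y>z$.

(ii) We have $x>c$ only if $c=1$, and $x<c$ only if $c=0$. Thus $c\in S(x-c)$. By (i), $0$ is a subgradient at $c$. Strict convexity gives uniqueness.

(iii) Since $S$ is nondecreasing, $s\in S(z-y)$ and $c\in S(x-c)$ imply

$$(s-c)\big((z-y)-(x-c)\big)\ge0.$$

Hence $(s-c)(y-c)\le(s-c)(z-x)\le|z-x|$, because $s,c\in[0,1]$. ∎

**A.2. Proof of Theorem 4.1.** As $\mathcal L(y;x)=\ell(y;Rx/\theta)$, Lemma A.1(i)–(ii) gives the subgradient and the minimizer.

By definition, $(t+1)\tilde f(t)=1-u(0)/\theta+\sum_{i\le t}s(i)$. Therefore

$$(t+1)\tilde f(t)=t\tilde f(t-1)+s(t).\tag{11}$$

At its $t$-th threshold test, the neuron has received $t$ currents and made $t-1$ reset updates. Therefore

$$u_{pre}(t)-\theta=u(0)-\theta+R\sum_{i\le t}I(i)-\theta\sum_{i<t}s(i)=\theta t\Big(\frac R\theta\tilde x(t)-\tilde f(t-1)\Big).\tag{12}$$

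Since $\theta t>0$, this gives $s(t)=\mathbb H\big(R\tilde x(t)/\theta-\tilde f(t-1)\big)$, and (11) becomes (6).

Conversely, (6) has only one trajectory from $\tilde f(0)$. From that trajectory, (11), (12) and (3) recover the spikes and potentials. ∎

**A.3. Proof of Theorem 4.2.** As $\mathcal L(y;x)=\ell(y+b;z(x)+b)-b^2/2$, Lemma A.1(i)–(ii) gives the subgradient and the minimizer.

Summing the geometric series in the definition of $\tilde f$ gives

$$\tilde f(t)+b=y(t)-\frac{\lambda^{t+1}\big(u(0)-u_{rest}\big)}{\theta(\tau-1)}.\tag{13}$$

The last term is multiplied by $\lambda$ at each step, so (5) yields

$$\tilde f(t)+b=\lambda\big(\tilde f(t-1)+b\big)+s(t)/\tau.\tag{14}$$

Next, let $w(t)=u(t)-u_{rest}-R\tilde x(t)+\theta\tau y(t)$. In $w(t)-\lambda w(t-1)$, the currents and spikes cancel by (2), (3) and (5), leaving zero. Hence $w(t)=\lambda^t(u(0)-u_{rest})$. Using $u_{pre}(t)=u(t)+\theta s(t)$, then $\tau y(t)-s(t)=(\tau-1)y(t-1)$, and finally (13), we obtain

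$$\begin{aligned}u_{pre}(t)-\theta&=R\tilde x(t)-\theta-\theta(\tau-1)y(t-1)+u_{rest}+\lambda^t\big(u(0)-u_{rest}\big)\\&=\theta(\tau-1)\big(z(\tilde x(t))-\tilde f(t-1)\big).\end{aligned}\tag{15}$$

Thus $s(t)=\mathbb H\big(z(\tilde x(t))-\tilde f(t-1)\big)$, and (14) becomes (7). The converse follows as in A.2, using (14) and (15). ∎

**A.4. Proof of Theorem 4.3.** By Lemma A.1(i), each step has the form (11) for some $s(t)\in S(\tilde x(t)-\tilde f(t-1))$. Put $e=\tilde f(t-1)-f^*$ and $d=s(t)-f^*$. Then $|d|\le1$ and $\tilde f(t)-f^*=(te+d)/(t+1)$. Expanding the square,

$$(t+1)|\tilde f(t)-f^*|^2-t|\tilde f(t-1)-f^*|^2=\frac{d^2}{t+1}+\frac t{t+1}\big(2ed-e^2\big).$$

The quantity $2ed-e^2$ is at most $2\delta(t)$ by Lemma A.1(iii). It is also at most $d^2\le1$, since $(e-d)^2\ge0$. So the right side is at most

$$\frac1{t+1}+\min\big(2\delta(t),1\big).$$

Summing over the steps telescopes the left side and proves (8).

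For (9), note that $\min(2\delta,1)\le4\min(\delta,1)$ for $\delta\ge0$. Also,

$$h(i)=1-\frac{\sqrt{i^2-1}}{i+1}\ge\frac1{i+1}.$$

Each term of (8) is thus at most the corresponding term of (9). ∎

**A.5. Proof of Corollary 4.4.** The Cesàro means of a sequence tending to zero also tend to zero. If $\delta(t)\to0$, the right side of (8) therefore tends to zero. If $\mathbb E[\delta(t)]\to0$, take expectations in (8) and use $\min(2\delta,1)\le2\delta$. The same argument gives $\mathbb E|\tilde f(t)-f^*|^2\to0$, and the Cauchy–Schwarz inequality finishes the proof. ∎

**A.6. Proof of Theorem 5.1.** Set $U(t)=\eta(t)u(t+1)/\beta_2(t)$ and $V(t)=\eta(t)v(t)/\alpha_2(t)$. Under (10), the two state updates read

$$U(t)=U(t-1)-\eta(t)\big(2s(t)-1\big),\qquad V(t)=V(t-1)-\eta(t)J(t).$$

Both sequences start at zero, so $U=\tilde f$ and $V=\tilde x$. The firing rule now says

$$2s(t)-1=\mathrm{sgn}\big(\nabla_y\mathcal L(\tilde f(t-1);\tilde x(t))\big),$$

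which gives the stated iteration. Conversely, the increments of $\tilde f$ recover the spikes, and undoing the rescalings recovers $u$ and $v$. ∎

**A.7. Counterexample to the printed signGD condition.** Take

$$\eta(t)=2^{1-t},\qquad \alpha_1=2,\qquad \beta_1=\tfrac12,\qquad \alpha_2=\beta_2=1,\qquad \mathcal L(y;x)=\tfrac12\big(y-\tfrac14\big)^2.$$

These satisfy (10) with $\beta_1$ moved to the numerator. They also satisfy the original normalization $\eta(1)=\alpha_2(1)=\beta_2(1)$.

For $t=1,2,3$, the neuron has $u(t)=0,1,-\tfrac12$ and $s(t)=0,1,0$. Its decoded output is therefore $\tilde f(t)=1,\tfrac12,\tfrac34$. However, a signGD step from $\tilde f(2)=\tfrac12$ with $\eta(3)=\tfrac14$ gives $\tfrac14$, not $\tfrac34$. ∎
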